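\documentclass[11pt,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{assumption}[lemma]{Assumption}
\newtheorem{remark}[lemma]{Remark}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mZ}{\mathbb{Z}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\up}{^{\uparrow}}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\im}{im}

\title{\LARGE\bf Identifiability of analytic anharmonic port-Hamiltonian systems on graphs from a single port}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we ask whether the graph underlying a port-Hamiltonian system is determined by its behavior at one port. For linear networks it is not. We prove that it is for mass-spring-damper systems with linear dampers and real-analytic springs (non-cubic potentials on the line, central potentials in higher dimensions), provided the anharmonic springs connect all masses. The relation between force and velocity at one mass then determines the graph, the masses, the damping constants, and the stiffness function of every spring up to a shift of its argument. No genericity is assumed. For irreducible systems with linear damping and any number of analytic non-polynomial springs, we prove that equal behavior implies affine equivalence. This is applied to circuits with linear resistors, linear capacitors connecting all vertices, and inductors that are linear or analytic and non-polynomial. If the non-polynomial inductors and the port form a $2$-connected spanning graph, then the port behavior determines the Kirchhoff-Dirac structure, and hence the circuit graph up to $2$-isomorphism.
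\end{abstract}

\section{Introduction}

Network models of physical systems are built from the inside out. A graph expresses the conservation laws, constitutive relations are attached to its vertices and edges, and elimination of the internal variables leaves a relation between the flows and efforts at the boundary. Van der Schaft and Maschke \cite{SM} gave this procedure a geometric form, in which the graph defines a \emph{Dirac structure} and the network is a \emph{port-Hamiltonian system}. They also observed that port-based modeling may lose track of the circuit one started from. This raises the converse question: how much of the graph and of the constitutive relations is still present in the \emph{external behavior}?

For linear networks little is left. A port reveals a rational function, which has many realizations; the Foster and Cauer forms are the classical example. Uniqueness theorems therefore use many boundary vertices, or prior knowledge of the graph, or both; see e.g.\ \cite{CIM,BILL,WTC,KV,GV}.

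In this paper we show that nonlinearity changes the answer. All constitutive relations are taken real-analytic, and the dampers linear. We first consider mass-spring-damper systems on the line (with non-cubic potentials) or in $\mR^d$ (with central potentials), whose anharmonic springs connect all masses. \emph{Two such systems have the same behavior at one boundary mass if and only if they are isomorphic} (Theorem \ref{thm:msd}). The graph is arbitrary, its size is unknown, and the springs may be identical or different. Examples are Fermi-Pasta-Ulam and Toda networks, the swing equations of a lossless power grid, elastic trusses, and particles with Lennard-Jones or Coulomb interaction. From almost every initial state a single, arbitrarily short, experiment singles out the network among all networks of this class that are not larger. For $d\geq2$ this holds from every state in which no two masses coincide, including states of rest.

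We then allow arbitrary constant inertia and damping matrices, together with any number of scalar non-polynomial springs. Under an irreducibility condition, which for linear systems is controllability, equal behavior forces an \emph{affine} equivalence that matches the nonlinear elements one by one (Theorem \ref{thm:affine}). We apply this to RLC circuits with linear resistors and with linear capacitors connecting all vertices, whose nonlinear inductors are non-polynomial (Josephson junctions, for instance) and form with the port a $2$-connected spanning graph. For these circuits \emph{the port behavior determines the Kirchhoff-Dirac structure} and the element characteristics (Theorem \ref{thm:circuit}).

Nonlinear realization theory says that minimal systems with the same behavior are diffeomorphic \cite{Sus77}, and symplectomorphic in the Hamiltonian case \cite{CS}. Under a further rank condition the mechanical structure is unique \cite{RR}. These results presuppose their rank conditions and do not address the graph. Closest in aim is the uniqueness theorem of Boyd and Chua \cite{BC} for circuits and systems with \emph{one} nonlinearity. That nonlinearity can reveal structure is also known for neural networks with a given activation function and generic weights \cite{AS,Fef}, for directed acyclic networks of static maps in which every node is excited \cite{VH}, and for nonlinear wave equations \cite{KLU}. Nonlinear port-Hamiltonian models are identified in \cite{CEGR} from data that include the state. We are not aware of an earlier uniqueness theorem for physical networks on arbitrary graphs with a single port.

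Our method is to drive two systems by the same input, and to show that agreement at the port spreads through both networks. This involves propagating Lie brackets along a graph, as in the controllability results of \cite{Sar,CE,CEHR}, and it uses the symmetric product of mechanical control theory \cite{LM}. The main difficulty is that a vertex feels only the \emph{sum} of the forces of its neighbors. Propositions \ref{prop:sep} and \ref{prop:step} give two ways to take this sum apart.

\section{From external behavior to matched functions}\label{sec:general}

Let us begin with three masses on a line, one of which is the boundary mass. Attach two unit masses to the boundary mass by linear springs with constants $1$ and $3$. Alternatively, attach to it a chain consisting of a spring $4$, a mass $8/5$, a spring $12/25$ and a mass $2/5$. Both attachments have dynamic stiffness $s^2(4s^2+6)/((s^2+1)(s^2+3))$, and no experiment at the boundary tells the star from the chain. With anharmonic springs such a coincidence will turn out to be impossible. In this section we develop the part of the argument that does not depend on the graph.

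\subsection{Systems and their external behavior}

All systems $\Sigma$ in this paper have the form
\begin{equation}\label{sys}
M\ddot x+R\dot x+\frac{\partial U}{\partial x}(x)=Eu,\qquad y=E^T\dot x,
\end{equation}
with $u,y\in\mR^m$ and constant matrices $M=M^T>0$, $R=R^T\geq0$ and $E$. The potential energy $U$ is analytic\footnote{Analytic always means real-analytic.} on $\mR^n$, from which finitely many affine subspaces of codimension at least two may have been removed. With $p=M\dot x$ this is a port-Hamiltonian system with Hamiltonian $\frac12p^TM^{-1}p+U(x)$; cf.\ \cite[Section 5.1]{SM}.

It will be useful to write (\ref{sys}) also as a gradient system with respect to an indefinite metric, in the manner of Brayton and Moser \cite{BM}. Let $z=(x,\nu)$, $\nu=\dot x$, be the state, and put
\[
\Theta=\begin{bmatrix}R&M\\M&0\end{bmatrix},\qquad L(z)=\tfrac12\nu^TM\nu-U(x),\qquad \rho(z)=E^Tx .
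\]
For a function $G(z)$ define the vector field $X_G=\Theta^{-1}\frac{\partial G}{\partial z}$. For functions of $x$ we write
\[
\grad G=M^{-1}\frac{\partial G}{\partial x},\qquad F*G=\frac{\partial^TF}{\partial x}M^{-1}\frac{\partial G}{\partial x},
\]
and $\partial_w$ denotes the derivative in a constant direction $w$. Furthermore $\Gamma=M^{-1}R$ and $Y\up=(0,Y)$. If $G$ depends on $x$ only, then $X_G=(\grad G)\up$. System (\ref{sys}) becomes $\dot z=f+\sum_iu_ig_i$, with
\[
f=X_L=(\nu,\,-\grad U-\Gamma\nu),\qquad g_i=X_{\rho_i},\qquad y=f\rho .
\]
Here vector fields act on functions by differentiation. Note that $\Theta\,Df$, being the Hessian of $L$, is symmetric.

Objects belonging to a second system $\hat\Sigma$, with the same number of inputs, will carry a hat.

\begin{definition}
The \emph{external behavior} of $\Sigma$ is the set of all pairs $(u,y)$, defined on compact time intervals and with $u$ bounded and measurable, that arise from a solution of (\ref{sys}). An \emph{affine equivalence} from $\Sigma$ to $\hat\Sigma$ is an invertible map $\hat z=Sz+a$ with $S^T\hat\Theta S=\Theta$, under which $\hat L-L$ and $\hat\rho-\rho$ are constant wherever they are defined.
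\end{definition}

An affine equivalence carries $f,g_i,y$ into $\hat f,\hat g_i,\hat y$. If it maps one state space onto the other, the two external behaviors are therefore equal.

\subsection{Orbits and single experiments}

The \emph{orbit} $\cO(z)$ consists of the states obtained from $z$ by following the flows of $f,g_1,\ldots,g_m$, forward or backward. By the orbit theorem \cite{Nag,Sus73} it is a connected immersed analytic submanifold, whose tangent spaces are spanned by these vector fields and their iterated Lie brackets. We call $z$ \emph{accessible} if $\cO(z)$ is open. Taylor expansion along the flows gives the standard criterion:
\begin{quote}
(V) An analytic function vanishes on $\cO(z)$ if and only if it vanishes at $z$ together with all its iterated derivatives along $f,g_1,\ldots,g_m$.
\end{quote}

Drive $\Sigma$ and $\hat\Sigma$ by the same input. This \emph{joint system} again has dynamics of the form (\ref{sys}), with block-diagonal inertia and damping matrices and potential $U+\hat U$. Where no confusion can arise we use the symbols $f,g_i,\Gamma$ for it as well. Let $\cO$ be the orbit of $(z,\hat z)$ in the joint system. Its tangent spaces project onto those of $\cO(z)$ and $\cO(\hat z)$. By (V), a function of the first state vanishes on $\cO$ if and only if it vanishes on $\cO(z)$.

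We call $z$ and $\hat z$ \emph{equivalent} if $y=\hat y$ on $\cO$. By (V) this is an equivalence relation. For equivalent states $\rho-\hat\rho$ is constant on $\cO$, since its derivatives along $f$ and $g_i$ vanish there.

Equivalence can be tested by one experiment. This is an elementary variant of Sussmann's theorem on universal inputs \cite{Sus79}. Call a bounded measurable input \emph{rough} if a relation $\alpha_0+\sum_i\alpha_iu_i=0$ almost everywhere, with Lipschitz functions $\alpha_i(t)$, forces all $\alpha_i$ to vanish. An example is an input taking $m+1$ affinely independent values, each on a set that meets every subinterval in positive measure. For $m=1$ every continuous nowhere differentiable input is rough as well. Thus there are rough inputs of arbitrarily small amplitude and duration.

\begin{lemma}\label{lem:rough}
If some rough input produces the same output from $z$ and from $\hat z$, then $z$ and $\hat z$ are equivalent.
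\end{lemma}
\begin{proof}
The joint trajectory is Lipschitz. If an analytic function $G$ vanishes along it, then $fG+\sum_iu_i\,g_iG=0$ almost everywhere, so $fG$ and the $g_iG$ vanish along it too. Start with the components of $y-\hat y$, iterate, and use (V).
\end{proof}

\begin{lemma}\label{lem:dim}
Let $z$ be accessible. Suppose that only countably many accessible states of $\Sigma$ are equivalent to $z$ and have the same value of $\rho$. If $\hat z$ is equivalent to $z$ and $\hat n\leq n$, then $\hat z$ is accessible.
\end{lemma}
\begin{proof}
The projections $\pi,\hat\pi$ of $\cO$ to the two state spaces have constant ranks $2n$ and $\dim\cO(\hat z)$. If $\hat z$ is not accessible, the second rank is the smaller one, so $\ker D\hat\pi\not\subset\ker D\pi$. The fiber of $\hat\pi$ through $(z,\hat z)$ then contains a curve on which $\pi$ is not constant. Its projection consists of uncountably many accessible states, all equivalent to $\hat z$ and hence to $z$. They have the same value of $\rho$ because $\rho-\hat\rho$ is constant on $\cO$. This is a contradiction.
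\end{proof}

\subsection{Matched functions}

Fix equivalent states $z,\hat z$, with joint orbit $\cO$. A vector field on the joint state space is called \emph{tangent} if it is tangent to $\cO$ at every point of $\cO$. Lie brackets $[X,Y]=DY\,X-DX\,Y$ of tangent fields are tangent. For $Z=(k,X(x))$ with $k$ constant, and $Y=Y(x)$, one computes
\begin{equation}\label{brackets}
\begin{array}{rcl}
[Z,Y\up]&=&(DY\,k)\up,\\[1mm]
[Z,f]&=&(X,\,-\grad\partial_kU-\Gamma X-DX\,\nu),\\[1mm]
[[Z,f],Y\up]&=&(DX\,Y+DY\,X)\up .
\end{array}
\end{equation}
The last expression is the symmetric product of $X$ and $Y$; cf.\ \cite{LM}. It does not involve $U$, $R$ or $k$. For $X=\grad F$ and $Y=\grad G$ it equals $X_{F*G}$.

\begin{definition}
A pair $(G,\hat G)$ of analytic functions on the two state spaces is \emph{matched} if $G-\hat G$ is constant on $\cO$ and the vector field $(X_G,X_{\hat G})$ is tangent.
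\end{definition}

The matched pairs form a linear space, which contains the pairs $(\rho_i,\hat\rho_i)$. Further pairs are obtained as follows.

\begin{lemma}\label{lem:rules}
Let $(F,\hat F)$ and $(G,\hat G)$ be matched pairs of functions of the configurations $x,\hat x$. Let $(\theta,\hat\theta)$ be a matched pair of linear functions of the states, with $X_\theta=(w,k)$ and $X_{\hat\theta}=(\hat w,\hat k)$.
\begin{enumerate}
\item[(i)] The pairs $(F*G,\hat F*\hat G)$ and $(\partial_wF,\partial_{\hat w}\hat F)$ are matched, and the two members of each are equal on $\cO$.
\item[(ii)] The pair $(\partial_w^2U,\partial_{\hat w}^2\hat U)$ is matched.
\item[(iii)] If $F,\hat F$ are linear, then $(fF,\hat f\hat F)$ is matched, and $fF=\hat f\hat F$ on $\cO$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $Z=(X_F,X_{\hat F})$ and $c=(X_\theta,X_{\hat\theta})$. In (i) tangency follows from the third and the first line of (\ref{brackets}). The equalities follow by differentiating $G-\hat G$ along $[Z,f]$, and $F-\hat F$ along $c$.

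The vector field of the pair in (ii) is $-[c,[c,f]]$. Moreover $\theta=(w,k)^T\Theta z$ gives $f\theta=k^TM\nu-\partial_wU$. Differentiating the identity $f\theta=\hat f\hat\theta$ along $c$ shows that $\partial_w^2U-\partial_{\hat w}^2\hat U$ is constant on $\cO$.

In (iii) we have $X_{fF}=(\grad F,-\Gamma\grad F)$, so the vector field of the pair is $[Z,f]$. The equality holds because $f$ is tangent.
\end{proof}

\begin{proposition}\label{prop:linear}
Suppose that every linear function on either state space belongs to a matched pair of linear functions. Then $z$ and $\hat z$ are accessible, and an affine equivalence maps $z$ to $\hat z$. If $S$ is its linear part, the matched linear pairs are exactly the pairs $(\hat\theta\circ S,\hat\theta)$.
\end{proposition}
\begin{proof}
Any two matched linear pairs satisfy $X_\eta\theta=X_{\hat\eta}\hat\theta$. Since $\Theta$ and $\hat\Theta$ are nondegenerate, it follows that $\theta=0$ if and only if $\hat\theta=0$. So the matched linear pairs have the stated form for an invertible $S$, and the same identity gives $S\Theta^{-1}S^T=\hat\Theta^{-1}$. Thus $\cO$ is contained in the graph of an affine map $\Phi$ with linear part $S$, and $S^T\hat\Theta S=\Theta$.

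The tangent fields $(X_\theta,X_{\hat\theta})$ span a space of dimension $2n$. Hence $\cO$ is open in this graph, and both states are accessible. Tangency of the joint drift means that $\hat f\circ\Phi=Sf$ on an open set. Multiplying by $S^T\hat\Theta$ shows that $\hat L\circ\Phi-L$ is locally constant there, and the same is true of $\hat\rho\circ\Phi-\rho$. Both functions are analytic on a connected domain, and are therefore constant.
\end{proof}

\section{Mass-spring-damper systems}\label{sec:msd}

In this section the masses are the vertices of a graph, and the springs and dampers are its edges, as in \cite[Section 3.2]{SM}. We will match the position coordinates of two such systems, one vertex after another.

\subsection{Anharmonic networks}

Consider a finite set $\mathcal V$ of vertices with masses $m_v>0$ and positions $x_v\in\mR^d$. One vertex $b$ is the \emph{boundary vertex}. The input is the external force on $b$, and the output is $\dot x_b$. Two vertices are joined by at most one spring and at most one linear damper.\footnote{Parallel elements of the same kind are added up. Constant offsets in the elongations, that is, the values of the Casimirs belonging to the cycles of the spring graph, are absorbed in the potentials.} Thus $R=(B_dDB_d^T+D_0)\otimes I_d$, where $B_d$ is the incidence matrix of the dampers, $D$ is the positive diagonal matrix of damping constants, and the diagonal matrix $D_0\geq0$ describes dampers to the ground. The potential energy is
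\[
U(x)=\sum_{\text{springs }\{v,w\}}V_{wv}(x_w-x_v)+\sum_vU_v(x_v),\qquad V_{vw}(q)=V_{wv}(-q).
\]
The ground potentials $U_v$ are arbitrary analytic functions on $\mR^d$, and may be zero.

For $d=1$ a \emph{spring potential} is an analytic function on $\Omega=\mR$. For $d\geq2$ it is an analytic function on $\Omega=\mR^d\setminus\{0\}$ that depends on $|q|$ only. It is \emph{harmonic} if it is a polynomial in $q$ of degree two, and \emph{anharmonic} if it is not a polynomial of degree at most three.

\begin{assumption}\label{ass:msd}
Every spring is harmonic or anharmonic, and the anharmonic springs form a connected graph on $\mathcal V$.
\end{assumption}

The first condition holds for every nonconstant potential that is bounded below. For $d\geq2$ an ordinary spring $\frac k2(|q|-l)^2$ with rest length $l>0$ is anharmonic.

\begin{lemma}\label{lem:offset}
Let $h,\bar h$ be anharmonic potentials. Consider the pairs $q,\bar q\in\Omega$ such that $D^2h(q+t)=D^2\bar h(\bar q+t)$ for all small $t$. The set of their differences $q-\bar q$ is countable, and for $d\geq2$ it is contained in $\{0\}$.
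\end{lemma}
\begin{proof}
For such a difference $c$, analytic continuation gives $D^2h(t+c)=D^2\bar h(t)$ wherever both sides are defined. If $d=1$, two values of $c$ differ by a period of the nonconstant function $h''$, and these periods are countable. If $d\geq2$, rotational symmetry gives the same identity for all vectors of length $|c|$. For $c\neq0$ the matrix $D^2h$ would then be constant on every distant sphere of radius $|c|$. It would thus be constant on an open set, which is impossible.
\end{proof}

\begin{definition}
An \emph{isomorphism} of mass-spring-damper systems is an affine equivalence of the form $\hat x_{\hat v}=x_v+a_v$, $\hat\nu_{\hat v}=\nu_v$, where $v\mapsto\hat v$ is a bijection of the vertex sets.
\end{definition}

An isomorphism preserves the boundary vertex, since it preserves $\rho$ up to a constant. It preserves the masses, the damper edges and the damping constants, since it preserves $\Theta$. Taking mixed second derivatives of $U$ shows that it maps the spring graph onto the spring graph, with
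\begin{equation}\label{stiffness}
D^2\hat V_{\hat w\hat v}(q+a_w-a_v)=D^2V_{wv}(q).
\end{equation}
For $d\geq2$, Assumption \ref{ass:msd} and Lemma \ref{lem:offset} imply that all $a_v$ are equal, and corresponding spring potentials then agree up to additive constants. In every dimension the state spaces correspond, so isomorphic systems have the same external behavior.

\subsection{Separating the neighbors of a vertex}

Let $h=(h_w)_{w\in I}$ be a finite family of anharmonic potentials. Denote by $\cA(h)$ the smallest linear space of families $\phi=(\phi_w)_{w\in I}$ of functions on $\Omega$ that contains all $\partial_i\partial_jh$ and is closed under the componentwise operations
\begin{equation}\label{ops}
\phi\mapsto\partial_i\phi,\qquad \phi\mapsto T_i\phi:=\nabla\partial_ih\cdot\nabla\phi,\qquad(\phi,\psi)\mapsto\nabla\phi\cdot\nabla\psi .
\end{equation}
Here $\nabla$ is the ordinary gradient in $\mR^d$. We first treat a single potential.

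\begin{lemma}\label{lem:single}
If $h$ is one anharmonic potential, then no nonzero differential operator $P(\partial)$ with constant real coefficients annihilates $\cA(h)$.
\end{lemma}
\begin{proof}
We claim that a finite-dimensional space of analytic functions on an interval that is closed under $(\phi,\psi)\mapsto\phi'\psi'$ consists of polynomials of degree at most two. The derivatives of its elements form a space $\mathcal B$ that is closed under $X\mapsto(X^2)'$. This operation turns a zero of order $k\geq2$ into one of order $2k-1>k$. In a finite-dimensional space the orders at a given point are bounded, so nonzero elements of $\mathcal B$ have simple zeros only. Hence $\dim\mathcal B\leq2$. If $\mathcal B$ is spanned by one function $X\neq0$, then $2XX'$ is a multiple of $X$, and $X$ is affine. If $\dim\mathcal B=2$, the same argument applies to the one-dimensional subspace vanishing at any given point, and two such subspaces span $\mathcal B$. This proves the claim.

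Suppose that $P(\partial)\cA(h)=0$ with $P\neq0$. If $d=1$, the claim applies to $\cA(h)$. As $h$ is anharmonic, $h''$ has degree exactly two. But then $T_1h''=h''h'''$ has degree three, a contradiction.

Let $d\geq2$. The space $\cA(h)$ is invariant under the orthogonal group. Averaging $P^2$ over this group gives a nonzero polynomial in the Laplacian $\Delta$ that annihilates $\cA(h)$. The radial elements of $\cA(h)$ therefore form a finite-dimensional space, and by the claim they are polynomials in $r=|q|$ of degree at most two. Since this space is invariant under $\Delta$, and $\Delta r=(d-1)/r$, they are linear combinations of $1$ and $r^2$.

Applied to $\Delta h$ this gives $h=\alpha r^4+\beta r^2+\gamma\,\Psi(r)+\delta$, where $\Psi$ is the fundamental solution of $\Delta$. The radial element $\sum_{i,j}|\nabla\partial_i\partial_jh|^2$ is bounded near the origin, so $\gamma=0$. Hence $\alpha\neq0$. Then each $T_i\Delta h$ is a polynomial of degree three, and $\sum_i|\nabla T_i\Delta h|^2$ is a radial element of degree four. This is again a contradiction.
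\end{proof}

Given points $q_w\in\Omega$, call $w,\bar w\in I$ \emph{twins} if $D^2h_w(q_w+t)=D^2h_{\bar w}(q_{\bar w}+t)$ for all small $t$.

\begin{proposition}\label{prop:sep}
The vectors $(\nabla\phi_w(q_w))_{w\in I}$, $\phi\in\cA(h)$, are exactly the elements of $(\mR^d)^I$ that are constant on every class of twins.
\end{proposition}
\begin{proof}
For twins the germs of $\phi_w(q_w+t)$ and $\phi_{\bar w}(q_{\bar w}+t)$ coincide, since this holds for the generators and is preserved by (\ref{ops}). We may therefore keep one index from each class, and must show that the vectors fill $(\mR^d)^I$.

Fix a ball around $t=0$ on which all $q_w+t$ lie in $\Omega$. Call a family of polynomials $P=(P_w(\xi))_{w\in I}$ a \emph{relation} if
\[
\sum_wP_w(\partial)\phi_w(q_w+t)=0\qquad\text{for all }\phi\in\cA(h)
\]
and all $t$ in the ball. It suffices to require this for one $t$, because $\cA(h)$ consists of analytic functions and is closed under differentiation. The relations form a module over $\mR[\xi]$. It is enough to show that this module is zero.

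Otherwise choose a nonzero relation $P$ with minimal support. By Lemma \ref{lem:single} the support contains two different indices $w,\bar w$. Fix $i$ and $t$, apply the relation to $T_i\phi$, and expand by the Leibniz rule. This produces a relation $\tilde P$, supported within the support of $P$, such that
\[
\tilde P_w=\big(\xi\cdot\nabla\partial_ih_w(q_w+t)\big)P_w+\text{terms of degree at most }\deg P_w,
\]
and likewise for $\bar w$. The relation $P_{\bar w}\tilde P-\tilde P_{\bar w}P$ has smaller support than $P$, so it is zero. The terms of degree $\deg P_w+\deg P_{\bar w}+1$ in its $w$-component give
\[
\nabla\partial_ih_w(q_w+t)=\nabla\partial_ih_{\bar w}(q_{\bar w}+t).
\]
As $i$ and $t$ were arbitrary, $w$ and $\bar w$ are twins. This contradicts our choice of indices.
\end{proof}

\subsection{Determination of the graph}

For $d=1$ we call a state $z$ \emph{separated} if no difference $x_v-x_w$, $v\neq w$, is constant on $\cO(z)$. For $d\geq2$ we only require that no such difference is identically zero on $\cO(z)$. Accessible states are separated. So are all states with pairwise different velocities and, for $d\geq2$, all states with pairwise different positions.

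\begin{proposition}\label{prop:msd}
Let $\Sigma,\hat\Sigma$ satisfy Assumption \ref{ass:msd}, and let $z,\hat z$ be separated and equivalent. Then both states are accessible, and an isomorphism maps $z$ to $\hat z$.
\end{proposition}
\begin{proof}
Call two vertices $v,\hat v$ matched if the coordinate pairs $(x_{v,i},\hat x_{\hat v,i})$, $i=1,\ldots,d$, are matched. Their masses are then equal, by Lemma \ref{lem:rules}(i). The boundary vertices are matched. Suppose that $v,\hat v$ are matched, and let $J,\hat J$ be their sets of neighbors along anharmonic springs. We show that every vertex of the disjoint union $I=J\cup\hat J$ is matched. For $w\in J$ write $q_w=x_w-x_v$, and use the same notation in the second system.

\emph{Tangent fields.} For a family $\phi=(\phi_w)_{w\in I}$, let $Y_\phi$ be the vector field on the joint configuration space with component $\nabla\phi_w(q_w)$ at each $w\in I$, and zero elsewhere. Let $\epsilon_i$ be the constant field equal to the $i$-th unit vector at $v$ and at $\hat v$, and zero elsewhere. Then $\epsilon_i\up$ is tangent, and so are
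\[
c_i=[\epsilon_i\up,f]=(\epsilon_i,-\Gamma\epsilon_i),\qquad
[c_i,f]=\big(-\Gamma\epsilon_i,\,-\grad\partial_{\epsilon_i}(U+\hat U)+\Gamma^2\epsilon_i\big).
\]
The $w$-component of $\Gamma^2\epsilon_i$ is the $i$-th unit vector times a number $\gamma_w$ that does not depend on $i$. Define the anharmonic potentials
\[
h_w(q)=\frac{V_{wv}(q)}{m_w}+\frac{\gamma_w}2|q|^2,\qquad w\in J,
\]
and likewise for $w\in\hat J$. The velocity part of $[c_i,f]$ has component $\nabla\partial_ih_w(q_w)$ at $w\in I$, and is constant outside $I\cup\{v,\hat v\}$. Its components at $v$ and $\hat v$ agree on $\cO$, because $\nu_v=\hat\nu_{\hat v}$ there. As the fields $\epsilon_j\up$ are tangent, these two components may be deleted. We obtain a tangent field
\[
Z_i=(-\Gamma\epsilon_i,\,Y_{\partial_ih}+l_i),
\]
with $l_i$ constant and supported outside $I\cup\{v,\hat v\}$. By (\ref{brackets}) and direct differentiation,
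\[
\begin{array}{ll}
[c_j,Z_i]=-Y_{\partial_i\partial_jh}\up,\qquad&[c_j,Y_\phi\up]=-Y_{\partial_j\phi}\up,\\[2mm]
[[Z_i,f],Y_\phi\up]=Y_{T_i\phi}\up,\qquad&[[Y_\psi\up,f],Y_\phi\up]=Y_{\nabla\phi\cdot\nabla\psi}\up .
\end{array}
\]
Hence $Y_\phi\up$ is tangent for every $\phi\in\cA(h)$.

\emph{Twins.} Being twins is expressed by analytic equations on the connected manifold $\cO$. On an open dense subset, therefore, the only twins are those that are twins everywhere on $\cO$. Let $C$ be a class of such permanent twins. By Lemma \ref{lem:offset} the differences $q_w-q_{\bar w}$, $w,\bar w\in C$, are constant on $\cO$, and zero if $d\geq2$. Since both states are separated, $C$ contains at most one vertex from each system.

For $\xi\in\mR^d$ let $\xi_C$ be the constant field equal to $\xi$ on $C$, and zero elsewhere. By Proposition \ref{prop:sep} the field $\xi_C\up$ is tangent on a dense subset of $\cO$, and hence everywhere. So the constant fields $[\xi_C\up,f]=(\xi_C,-\Gamma\xi_C)$ are tangent. Differentiate the identity $f\nu_v=\hat f\hat\nu_{\hat v}$ twice along fields of this kind. Dampers and harmonic springs drop out, and since $v,\hat v$ have equal masses we find
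\[
\sum_{w\in C\cap J}m_wD^3h_w(q_w)=\sum_{w\in C\cap\hat J}\hat m_wD^3h_w(q_w)\qquad\text{on }\cO.
\]
The tensor $D^3h_w(q_w)$ is the same for all $w\in C$. It is not identically zero, because the flows of the $c_i$ move $q_w$ through an open set. Consequently $C$ consists of one vertex $w\in J$ and one vertex $\hat w\in\hat J$, with equal masses. The difference $x_w-\hat x_{\hat w}$ is constant on $\cO$ and all $\xi_C\up$ are tangent. Thus $w$ and $\hat w$ are matched.

\emph{Conclusion.} By connectedness every vertex of either system is matched with a vertex of the other. By Lemma \ref{lem:rules}(iii) their velocities are matched as well. Proposition \ref{prop:linear} now applies. It shows that the matching of vertices is a bijection, and that the resulting affine equivalence is an isomorphism.
\end{proof}

\begin{theorem}\label{thm:msd}
Let $\Sigma$ and $\hat\Sigma$ be mass-spring-damper systems in $\mR^d$, each with one boundary vertex, that satisfy Assumption \ref{ass:msd}.
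\begin{enumerate}
\item[(i)] They have the same external behavior if and only if they are isomorphic.
\item[(ii)] Suppose that one rough input produces the same output from a separated state $z$ of $\Sigma$ and from a state $\hat z$ of $\hat\Sigma$. If $\hat z$ is separated, or if $\hat\Sigma$ has no more masses than $\Sigma$, then an isomorphism maps $z$ to $\hat z$.
\end{enumerate}
\end{theorem}
\begin{proof}
In (ii) the states are equivalent by Lemma \ref{lem:rough}, and for separated $\hat z$ Proposition \ref{prop:msd} applies. For the other case, first use that proposition with both systems equal to $\Sigma$. It shows that $z$ is accessible, and that every accessible state equivalent to $z$ is the image of $z$ under an automorphism. If the value of $\rho=x_b$ is preserved, then $a_b=0$. There are finitely many permutations of the vertices. For each of them (\ref{stiffness}), Lemma \ref{lem:offset} and connectedness leave countably many choices for the other $a_v$. By Lemma \ref{lem:dim} the state $\hat z$ is therefore accessible, and thus separated.

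For (i), suppose that the behaviors are equal. By symmetry we may assume that $\hat\Sigma$ has no more masses than $\Sigma$. Apply a rough input to $\Sigma$ on a short interval, starting from a separated state. The resulting pair $(u,y)$ is also produced by $\hat\Sigma$, so (ii) gives an isomorphism. The converse was noted above.
\end{proof}

\begin{remark}
Some condition on $\hat z$ or $\hat\Sigma$ is needed in (ii). Split an internal mass into two halves, each carrying half of its springs and dampers. If the halves start in the same state, they move together under every input, and the response of the network is unchanged. Part (i) needs no such condition, because the external behavior includes all initial states.
\end{remark}

\section{Systems with non-polynomial springs}\label{sec:affine}

The proof of Proposition \ref{prop:msd} uses that $M$ is diagonal, so that the neighbors of a vertex are accelerated independently. This fails for networks with inerters, or with capacitors that are not grounded. In this section we allow arbitrary $M$ and $R$, at the price of excluding polynomial nonlinearities.

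\begin{assumption}\label{ass:ridge}
The potential energy is defined on $\mR^n$ and has the form
\[
U(x)=U_2(x)+\sum_{e\in\cN}V_e(b_e^Tx).
\]
Here $\cN$ is finite, $U_2$ is a polynomial of degree at most two, the vectors $b_e$ are nonzero and pairwise non-proportional, and the $V_e$ are analytic on $\mR$ and not polynomials. Moreover the system is \emph{irreducible}: no proper subspace of $\mR^{2n}$ contains $g_1,\ldots,g_m$ and is invariant under all Jacobians $Df(z)$.
\end{assumption}

Irreducibility holds, for example, if the pair $(Df(z),[g_1\cdots g_m])$ is controllable for one $z$.

\subsection{Separating the nonlinear elements}

We need a standard fact about ridge functions; see e.g.\ \cite{Pin}.

\begin{lemma}\label{lem:ridge}
Let $\lambda_k$ be finitely many nonzero, pairwise non-proportional linear forms, and let $\mu_k$ be a linear form independent of $\lambda_k$. Let $\alpha_k,\beta_k$ be smooth functions on $\mR$. If $\sum_k\big(\alpha_k(\lambda_k)+\mu_k\beta_k(\lambda_k)\big)$ is a polynomial, then so are all $\alpha_k$ and $\beta_k$. The same holds if the terms $\mu_k\beta_k$ are absent.
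\end{lemma}
\begin{proof}
Fix $k$. Choose vectors $\xi_j$ with $\lambda_k(\xi_j)=1$ for all $j$, and $\lambda_j(\xi_j)=0$ for $j\neq k$. Apply $\prod_{j\neq k}\partial_{\xi_j}^2$, which annihilates all other terms, and a power of $\partial_{\xi_k}$ that annihilates the polynomial. If $r$ is the total order, the result is $\alpha_k^{(r)}+\mu_k\beta_k^{(r)}+\kappa\beta_k^{(r-1)}=0$ for some constant $\kappa$. Hence $\beta_k^{(r)}=0$ and $\alpha_k^{(r+1)}=0$.
\end{proof}

For a direction $w\in\mR^n$ let $\cN_w=\{e\in\cN\mid b_e^Tw\neq0\}$. For $e\in\cN_w$ put
\[
\ell_e(x)=\frac{b_e^Tx}{b_e^Tw},\qquad\psi_e(\tau)=(b_e^Tw)^2\,V_e''(\tau\,b_e^Tw).
\]
The stiffness in the direction $w$ is then
\begin{equation}\label{F}
F:=\partial_w^2U=\sum_{e\in\cN_w}\psi_e(\ell_e)+\text{constant}.
\end{equation}
We call the functions $\sigma_e=\ell_e*F$, $e\in\cN_w$, the \emph{slopes} belonging to $w$.

\begin{lemma}\label{lem:slopes}
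Different elements of $\cN_w$ have different slopes, as functions on $\mR^n$.
\end{lemma}
\begin{proof}
Let $\eta=\ell_e-\ell_{\bar e}$. Then $\sigma_e-\sigma_{\bar e}=\sum_k(\eta*\ell_k)\psi_k'(\ell_k)$. If this vanishes, Lemma \ref{lem:ridge} gives $\eta*\ell_k=0$ for all $k\in\cN_w$. Thus $\eta*\eta=0$. Since $M>0$ we get $\eta=0$, and so $e=\bar e$.
\end{proof}

Along a line in the direction $w$ the terms of (\ref{F}) cannot always be told apart; a sum of shifted cosines, for instance, is a single cosine. We will instead restrict $F$ to the \emph{plane} spanned by $w$ and $\grad F$, in which the terms have different directions.

Let $\cO$ be the joint orbit of equivalent states of two systems satisfying Assumption \ref{ass:ridge}. Denote by $\mathcal M$ the space of constant vectors $(X_\theta,X_{\hat\theta})$ of matched linear pairs.

\begin{proposition}\label{prop:step}
Let $c\in\mathcal M$ have position components $w,\hat w$. Suppose that no two slopes belonging to $w$, and no two belonging to $\hat w$, coincide identically on $\cO$. Then
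\begin{enumerate}
\item[(i)] there is a bijection $e\mapsto\hat e$ from $\cN_w$ to $\hat\cN_{\hat w}$ such that $\sigma_e=\sigma_{\hat e}$ on $\cO$ and $(\ell_e,\ell_{\hat e})$ is matched;
\item[(ii)] $Df(\zeta)c\in\mathcal M$ for every $\zeta\in\cO$, where $f$ is the joint drift.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) For $s,t\in\mR$ define
\[
F_{s,t}(x)=F(x+sw+t\grad F(x))=\sum_{e\in\cN_w}\psi_e\big(\ell_e(x)+s+t\sigma_e(x)\big)+\text{constant},
\]
and define $\hat F_{s,t}$ in the same way. We first determine the Taylor coefficients at $s=t=0$. Locally in $x$, let $W_t$ solve the Hamilton-Jacobi equation $\partial_tW_t+\frac12W_t*W_t=0$ with $W_0=F$. Its characteristics are straight lines, along which $\grad W_t(x+t\grad F(x))=\grad F(x)$. Consequently
\[
\partial_s^j\partial_t^kF_{s,t}\big|_{s=t=0}=(\partial_t+W_t\,*)^k\,\partial_w^jF\big|_{t=0}.
\]
The equation expresses every $t$-derivative of $W_t$ at $t=0$ by $*$-products of $F$. So each Taylor coefficient is obtained from $F$ by $\partial_w$, $*$ and linear combinations, through a formula that is the same for both systems. By Lemma \ref{lem:rules} corresponding coefficients of $F_{s,t}$ and $\hat F_{s,t}$ are matched, and those of positive order are equal on $\cO$.

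Fix $\zeta\in\cO$ and a covector $\omega$ annihilating $T_\zeta\cO$. By analyticity in $(s,t)$ we have at $\zeta$, for all $s,t$,
\begin{equation}\label{two}
F_{s,t}-\hat F_{s,t}=F-\hat F,\qquad\omega\big(X_{F_{s,t}},X_{\hat F_{s,t}}\big)=0.
\end{equation}
Let $\zeta$ lie in the open dense subset of $\cO$ where two slopes are equal only if they are equal on all of $\cO$. Group the elements of $\cN_w\cup\hat\cN_{\hat w}$ by the value $\sigma$ of their slope. Each group has at most one element from each system. Apply Lemma \ref{lem:ridge} in the $(s,t)$-plane, with the linear forms $s+\sigma t$, to the first identity in (\ref{two}). It shows that each group is a pair $\{e,\hat e\}$, and that
\begin{equation}\label{poly}
\psi_e(\ell_e(x)+\tau)-\psi_{\hat e}(\ell_{\hat e}(\hat x)+\tau)\quad\text{is a polynomial in }\tau.
\end{equation}
Two values of $\ell_e-\ell_{\hat e}$ satisfying (\ref{poly}) differ by a period of some derivative of $\psi_e$. No such derivative is constant, so there are only countably many of these values. The analytic function $\ell_e-\ell_{\hat e}$ is therefore constant on $\cO$.

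Next we have
\[
X_{F_{s,t}}=\sum_{e\in\cN_w}\psi_e'(\ell_e+s+t\sigma_e)\,(X_{\ell_e}+tX_{\sigma_e}).
\]
Apply Lemma \ref{lem:ridge}, with $\mu_k=t$, to the second identity in (\ref{two}). Together with (\ref{poly}) it shows that $\psi_e'(\ell_e+\tau)\,\omega(X_{\ell_e},X_{\ell_{\hat e}})$ is a polynomial in $\tau$. Hence $\omega(X_{\ell_e},X_{\ell_{\hat e}})=0$. So $(X_{\ell_e},X_{\ell_{\hat e}})$ is tangent on a dense subset of $\cO$, and thus everywhere.

(ii) Let $\mathcal K\subset\mathcal M$ be the span of the vectors $(X_{\ell_e},X_{\ell_{\hat e}})$. The vector $Df(\zeta)c=[c,f](\zeta)$ is tangent at $\zeta$, and
\begin{equation}\label{Dfc}
Df(\zeta)c=\text{constant}-\sum_{e\in\cN_w}\big(\psi_e(\ell_e)X_{\ell_e},\,\psi_{\hat e}(\ell_{\hat e})X_{\ell_{\hat e}}\big).
\end{equation}
For $\zeta,\zeta_0\in\cO$ the difference $\delta=Df(\zeta)c-Df(\zeta_0)c$ is therefore congruent modulo $\mathcal K$ to $(0,X_{\hat\eta})$, where $(\eta,\hat\eta)$ is a linear combination of the pairs $(\ell_e,\ell_{\hat e})$. The linear function $f\eta-\hat f\hat\eta$ vanishes on $\cO$. Hence it annihilates all tangent vectors at all points of $\cO$, and in particular $\delta$ and $\mathcal K$. This gives $\hat\eta*\hat\eta=0$, so $\delta\in\mathcal K$. The constant vector $Df(\zeta_0)c$ is thus tangent everywhere.

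Put $\Xi=\Theta\oplus(-\hat\Theta)$. A constant tangent vector belongs to $\mathcal M$ if and only if it is $\Xi$-orthogonal to every tangent space of $\cO$. In particular $c^T\Xi f=0$ on $\cO$. Differentiating this identity, and using the symmetry of $\Xi\,Df$, we find that $Df(\zeta)c$ is $\Xi$-orthogonal to $T_\zeta\cO$. The same holds for $\mathcal K$, and hence for $Df(\zeta_0)c$.
\end{proof}

\subsection{An affine state space isomorphism theorem}

\begin{theorem}\label{thm:affine}
Let $\Sigma$ and $\hat\Sigma$ be systems (\ref{sys}) that satisfy Assumption \ref{ass:ridge}.
\begin{enumerate}
\item[(i)] They have the same external behavior if and only if they are affinely equivalent.
\item[(ii)] Almost every state is accessible. Suppose that one rough input produces the same output from an accessible state $z$ and from a state $\hat z$. If $\hat z$ is accessible, or if $\hat n\leq n$, then an affine equivalence maps $z$ to $\hat z$.
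\item[(iii)] Every affine equivalence induces a bijection $e\mapsto\hat e$ from $\cN$ to $\hat\cN$ with $\hat b_{\hat e}^T\hat x=\kappa_eb_e^Tx+a_e$, $\kappa_e\neq0$, such that $\hat V_{\hat e}(\kappa_eq+a_e)-V_e(q)$ is a polynomial.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Accessibility.} Put $A=Df(0)$ and $n_e=(M^{-1}b_e)\up$. For a vector $c$ with position component $w$, and any state $z$,
\begin{equation}\label{jac}
Df(z)c-Ac\in\operatorname{span}\{n_e\mid e\in\cN_w\}.
\end{equation}
Let $\mathcal C$ be the countable set of vectors $A^jg_i$ and $A^jn_e$, $j\geq0$. By Lemma \ref{lem:slopes}, almost every state $z$ has the property that for each $c\in\mathcal C$ the slopes belonging to its position component take different values at $z$. For such a state consider the joint orbit of $(z,z)$ in two copies of $\Sigma$, and let $\mathcal C_0=\{c\in\mathcal C\mid(c,c)\in\mathcal M\}$. This set contains the $g_i$. Proposition \ref{prop:step} applies to each $c\in\mathcal C_0$, with $\hat e=e$. It gives $n_e\in\mathcal C_0$ for $e\in\cN_w$, and then $Ac\in\mathcal C_0$ by (\ref{jac}). So the span of $\mathcal C_0$ is invariant under all Jacobians, and equals $\mR^{2n}$. By Proposition \ref{prop:linear}, $z$ is accessible.

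\emph{Two accessible states.} Let $z,\hat z$ be accessible and equivalent. The projections of $\cO$ are open, so by Lemma \ref{lem:slopes} the hypothesis of Proposition \ref{prop:step} holds for every $c\in\mathcal M$. The projection of $\mathcal M$ to $\mR^{2n}$ contains the $g_i$. It is invariant under the Jacobians at an open set of states, and by analyticity at all states. Hence it is the whole space. The same holds for $\hat\Sigma$, and Proposition \ref{prop:linear} gives an affine equivalence that maps $z$ to $\hat z$.

\emph{Symmetries.} The affine equivalences from $\Sigma$ to itself that preserve $\rho$ exactly form a closed subgroup of the affine group. We show that it is discrete, and hence countable. Let $z\mapsto S_tz+a_t$ be a one-parameter subgroup, generated by the affine vector field $Y$. Then $YL$ is constant, so $\sum_eV_e'(b_e^Tx)\,Y(b_e^Tx)$ is a polynomial. The factors $Y(b_e^Tx)$ are affine functions. As no nonzero affine function of $q$ times $V_e'(q)$ is a polynomial, Lemma \ref{lem:ridge} shows that they vanish. Thus $Df$ is constant along the subgroup, and differentiating $f(S_tz+a_t)=S_tf(z)$ shows that $S_t$ commutes with all Jacobians. It also fixes the $g_i$. By irreducibility $S_t=I$.

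So $Y$ is a constant vector with $Df(z)Y=0$ and $g_i^T\Theta Y=Y\rho_i=0$. Since $\Theta\,Df$ is symmetric, the $\Theta$-orthogonal complement of $Y$ contains the $g_i$ and the images of all Jacobians. By irreducibility $Y=0$.

The last two steps verify the hypothesis of Lemma \ref{lem:dim}. Together with Lemma \ref{lem:rough} this proves (ii), and (i) follows as in Theorem \ref{thm:msd}. For (iii), group the terms of the constant function $\hat L(Sz+a)-L(z)$ according to proportional linear forms in $z$, and apply Lemma \ref{lem:ridge}.
\end{proof}

\section{The Kirchhoff-Dirac structure of an electrical circuit}\label{sec:circuits}

In this section we show that for circuits the affine freedom left by Theorem \ref{thm:affine} is combinatorial, once the nonlinear elements are sufficiently connected.

\subsection{Circuits with nonlinear inductors}

Consider a connected directed graph without self-loops on $n+1$ vertices. One edge, labeled $0$, joins the two boundary vertices and represents the port. Each of the other edges is a capacitor, a resistor or an inductor, and no two edges of the same kind are parallel. Ground one vertex, and let $b_e\in\mZ^n$ be the columns of the resulting reduced incidence matrix $B$. Kirchhoff's laws say that the currents and voltages belong to $\ker B\times\im B^T$. This is the \emph{Kirchhoff-Dirac structure} of the graph closed by its port edge; see \cite[Section 6]{SM}.

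Let $\dot x$ be the vector of vertex potentials, $u$ the port current and $y$ the port voltage. With capacitances $C_e>0$, conductances $G_e>0$ and magnetic energies $V_e$, the circuit is described by (\ref{sys}) with $E=b_0$ and\footnote{Constant fluxes trapped in inductor loops are absorbed in the functions $V_e$.}
\[
M=\sum_{\text{capacitors}}C_eb_eb_e^T,\qquad R=\sum_{\text{resistors}}G_eb_eb_e^T,\qquad U=\sum_{\text{inductors}}V_e(b_e^Tx).
\]

\begin{assumption}\label{ass:circuit}
The capacitors connect all vertices. Each $V_e$ is either quadratic with $V_e''>0$, or analytic on $\mR$ and not a polynomial. The set $\cN$ of inductors of the second kind connects all vertices, and each of its elements lies on a cycle of $\cN\cup\{0\}$ through the port edge.
\end{assumption}

The first condition says that $M>0$. The last sentence says that $\cN\cup\{0\}$ is a $2$-connected spanning graph, where two parallel edges count as a cycle. A Josephson junction, for which $V_e$ is a multiple of a cosine, is an admissible element of $\cN$.

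The next lemma is a weighted form of Watkins' theorem on unimodular congruence of Laplacians \cite{Wat}, and is related to the Torelli theorem for graphs \cite{CV}. We include a short proof.

\begin{lemma}\label{lem:torelli}
Let $b_e$ and $\hat b_k$ be the reduced incidence vectors of two graphs on $n+1$ vertices without parallel edges, and let the linear map $T$ map $\mZ^n$ onto $\mZ^n$. Suppose that
\[
\sum_e\gamma_e(b_e^Tx)^2=\sum_k\hat\gamma_k(\hat b_k^TTx)^2\qquad\text{for all }x,
\]
with positive weights. Then there is a bijection $e\mapsto\hat e$ with $T^T\hat b_{\hat e}=\pm b_e$ and $\hat\gamma_{\hat e}=\gamma_e$.
\end{lemma}
\begin{proof}
For small $x$, minimize the expectation of the quadratic form over all finitely supported random vectors $\xi\in\mZ^n$ with mean $x$. Since $j^2\geq|j|$ for integers $j$, the expectation is at least $\sum_e\gamma_e|b_e^Tx|$. Equality is attained by $\xi_v=\lfloor x_v+\vartheta\rfloor$, with $\vartheta$ uniform on $[0,1)$, because $b_e^T\xi$ is then either zero or the sign of $b_e^Tx$. As $T$ preserves $\mZ^n$, we conclude that
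\[
\sum_e\gamma_e|b_e^Tx|=\sum_k\hat\gamma_k|\hat b_k^TTx|
\]
for small $x$. The two sides fail to be differentiable on the same hyperplanes. The vectors $b_e$ and $T^T\hat b_k$ are primitive integer vectors, so they agree up to order and sign. The jumps of the gradient across these hyperplanes give the equality of the weights.
\end{proof}

\begin{theorem}\label{thm:circuit}
Two circuits satisfying Assumption \ref{ass:circuit} have the same external behavior if and only if there are an invertible map $\hat x=Tx+a$ and a bijection $e\mapsto\hat e$ of the edges, preserving the port and the kinds of the elements, such that
\begin{enumerate}
\item[(i)] $T^T\hat b_{\hat e}=\varepsilon_eb_e$ for all edges, with $\varepsilon_e=\pm1$ and $\varepsilon_0=1$;
\item[(ii)] $\hat C_{\hat e}=C_e$, $\hat G_{\hat e}=G_e$ and $\hat V_{\hat e}''(\varepsilon_eq+\hat b_{\hat e}^Ta)=V_e''(q)$;
\item[(iii)] $\hat U(Tx+a)-U(x)$ is constant.
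\end{enumerate}
In particular their Kirchhoff-Dirac structures then coincide, after relabeling and reorienting the edges. Statements (i)--(iii) already follow from one experiment as in Theorem \ref{thm:affine}(ii).
\end{theorem}
\begin{proof}
Conditions (i)--(iii) give an affine equivalence, so they are sufficient. For the remaining assertions we verify irreducibility, and then show that every affine equivalence has the stated form.

Let $\mathcal W$ be a subspace that contains the input vector $n_0=(M^{-1}b_0)\up$ and is invariant under all Jacobians. If $w\up\in\mathcal W$, then $(w,-\Gamma w)\in\mathcal W$. Applying the Jacobians once more shows that $\sum_{e\in\cN}(b_e^Tw)V_e''(b_e^Tx)\,n_e$ is constant modulo $\mathcal W$. By Lemma \ref{lem:ridge}, $n_e\in\mathcal W$ for all $e\in\cN_w$.

Hence the vectors $b_e$, $e\in\cN\cup\{0\}$, with $n_e\in\mathcal W$ are $M^{-1}$-orthogonal to those with $n_e\notin\mathcal W$. A cycle cannot contain edges of both sorts, since its linear relation would split in two, whereas a cycle is a \emph{minimal} dependent set. By Assumption \ref{ass:circuit} all $n_e$ thus belong to $\mathcal W$. The $b_e$, $e\in\cN$, span $\mR^n$. So $\mathcal W$ contains all $w\up$ and all $(w,-\Gamma w)$, and the circuit is irreducible.

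Now take an affine equivalence. The vectors $\hat b_{\hat e}$ of the nonlinear inductors span, so Theorem \ref{thm:affine}(iii) gives $\hat x=Tx+a$, and differentiation along the drift gives $\hat\nu=T\nu$. Therefore (iii) holds, and
\[
T^T\hat MT=M,\qquad T^T\hat RT=R,\qquad T^T\hat b_{\hat e}=\kappa_eb_e\quad(e\in\cN\cup\{0\}),
\]
with $\kappa_0=1$. Minimal dependent sets correspond under this bijection, and in both graphs their relations have coefficients $\pm1$. Thus $|\kappa_e|$ is constant along every cycle, and $\kappa_e=\pm1$ by Assumption \ref{ass:circuit}. Because $\cN$ connects all vertices, $\mZ^n=\{x\mid b_e^Tx\in\mZ\text{ for all }e\in\cN\}$. It follows that $T$ maps $\mZ^n$ onto $\mZ^n$.

Lemma \ref{lem:torelli}, applied to $M$ and $R$, now matches the capacitors and the resistors. For the inductors fix $x$ in the identity $D^2U(x)=T^TD^2\hat U(Tx+a)T$. Add to both sides a multiple of
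\[
\sum_{e\in\cN}b_eb_e^T=\sum_{e\in\cN}T^T\hat b_{\hat e}\hat b_{\hat e}^TT
\]
that is large enough to make all weights positive, and apply the lemma again. The resulting bijection is determined by $T$. It therefore does not depend on $x$, and it extends the bijection on $\cN$. This proves (i) and (ii).
\end{proof}

By (i) the two graphs have the same cycles. By Whitney's theorems \cite{Whi32,Whi33} they are $2$-isomorphic, that is, related by twists about separating pairs of vertices, and they are isomorphic if one of them is $3$-connected. Nothing more can be seen from the port, since a twist does not change Kirchhoff's laws.

\subsection{The role of the connectivity assumptions}

The example at the start of Section \ref{sec:general} shows that some nonlinearity is needed. The connectivity conditions cannot be dropped either. Take a boundary mass $x_1$ and an internal mass $x_2$ on the line, joined by a harmonic spring with constant $k$, and both attached to the ground by non-polynomial springs. Substitute $x_2=\lambda\xi$ with $\lambda>0$. Since
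\[
k(x_1-\lambda\xi)^2=k\lambda(x_1-\xi)^2+k(1-\lambda)x_1^2+k\lambda(\lambda-1)\xi^2,
\]
and the last two terms can be absorbed in the ground springs, we obtain a network of the same type and with the same external behavior. Its spring constant is $k\lambda$ and its internal mass is $\lambda^2m_2$.

As a mass-spring system this network violates only the connectedness in Assumption \ref{ass:msd}. As a circuit, with grounded capacitors in place of the masses, it violates only the cycle condition in Assumption \ref{ass:circuit}. In agreement with Theorem \ref{thm:affine}, the ambiguity is affine.

\section{Conclusions}

We have shown that for two classes of analytic port-Hamiltonian systems the passage from the graph to the external behavior can be reversed. Under Assumption \ref{ass:msd} one port determines a mass-spring-damper system up to isomorphism. Under Assumption \ref{ass:circuit} it determines the Kirchhoff-Dirac structure and the element characteristics of a circuit. In particular, no network in either class has the same external behavior as a smaller network of that class. Its graph is an invariant of its behavior, as the McMillan degree is for a linear system.

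These are uniqueness theorems for exact data. They give no error estimate, and the use of one short experiment rests on analytic continuation. It would be valuable to know how the conditioning of the reconstruction depends on the distance of an element to the port and on the amplitude of the input.

Several cases are not covered: springs that are only smooth, nonlinear dampers, nonlinear storage of both kinds at once, and polynomial inductors in circuits with a general capacitor graph. The spatial mechanisms of \cite[Section 3.3]{SM}, whose Dirac structures are not constant, would require a different notion of matched functions.

\begin{thebibliography}{99}

\bibitem{AS} F. Albertini, E.D. Sontag. For neural networks, function determines form. {\em Neural Networks}, 6:975--990, 1993.

\bibitem{BILL} E. Bl{\aa}sten, H. Isozaki, M. Lassas, J. Lu. Gel'fand's inverse problem for the graph Laplacian. {\em J. Spectral Theory}, 13:1--45, 2023.

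\bibitem{BC} S. Boyd, L.O. Chua. Uniqueness of circuits and systems containing one nonlinearity. {\em IEEE Trans. Automatic Control}, 30:674--681, 1985.

\bibitem{BM} R. Brayton, J. Moser. A theory of nonlinear networks, I, II. {\em Quart. Appl. Math.}, 22:1--33, 81--104, 1964.

\bibitem{CV} L. Caporaso, F. Viviani. Torelli theorem for graphs and tropical curves. {\em Duke Math. J.}, 153:129--171, 2010.

\bibitem{CEGR} K. Cherifi, A. El Messaoudi, H. Gernandt, M. Roschkowski. Nonlinear port-Hamiltonian system identification from input-state-output data (ISO-pHNN). arXiv:2501.06118, 2025.

\bibitem{CS} P.E. Crouch, A.J. van der Schaft. {\em Variational and Hamiltonian Control Systems}. Springer, 1987.

\bibitem{CE} N. Cuneo, J.-P. Eckmann. Controlling general polynomial networks. {\em Comm. Math. Phys.}, 328:1255--1274, 2014.

\bibitem{CEHR} N. Cuneo, J.-P. Eckmann, M. Hairer, L. Rey-Bellet. Non-equilibrium steady states for networks of oscillators. {\em Electron. J. Probab.}, 23, no.\ 55, 2018.

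\bibitem{CIM} E.B. Curtis, D. Ingerman, J.A. Morrow. Circular planar graphs and resistor networks. {\em Linear Algebra Appl.}, 283:115--150, 1998.

\bibitem{Fef} C. Fefferman. Reconstructing a neural net from its output. {\em Rev. Mat. Iberoamericana}, 10:507--555, 1994.

\bibitem{GV} F. Guevara Vasquez, T.G. Draper, J.C.-L. Tse, T.E. Wallengren, K. Zheng. Matrix valued inverse problems on graphs with application to elastodynamic networks. arXiv:1806.07046, 2018.

\bibitem{KV} E.M.M. Kivits, P.M.J. Van den Hof. Identification of diffusively coupled linear networks through structured polynomial models. arXiv:2106.01813, 2021.

\bibitem{KLU} Y. Kurylev, M. Lassas, G. Uhlmann. Inverse problems for Lorentzian manifolds and non-linear hyperbolic equations. {\em Invent. Math.}, 212:781--857, 2018.

\bibitem{LM} A.D. Lewis, R.M. Murray. Configuration controllability of simple mechanical control systems. {\em SIAM J. Control Optim.}, 35:766--790, 1997.

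\bibitem{Nag} T. Nagano. Linear differential systems with singularities and an application to transitive Lie algebras. {\em J. Math. Soc. Japan}, 18:398--404, 1966.

\bibitem{Pin} A. Pinkus. {\em Ridge Functions}. Cambridge University Press, 2015.

\bibitem{RR} S. Ricardo, W. Respondek. When is a control system mechanical? {\em J. Geom. Mech.}, 2:265--302, 2010.

\bibitem{Sar} A. Sarychev. Controlling multiparticle system on a line, I, II. arXiv:0809.2365 and arXiv:0812.0997, 2008.

\bibitem{SM} A.J. van der Schaft, B.M. Maschke. Port-Hamiltonian systems on graphs. {\em SIAM J. Control Optim.}, 51:906--937, 2013. Section numbers refer to arXiv:1107.2006, version of August 2012.

\bibitem{Sus73} H.J. Sussmann. Orbits of families of vector fields and integrability of distributions. {\em Trans. Amer. Math. Soc.}, 180:171--188, 1973.

\bibitem{Sus77} H.J. Sussmann. Existence and uniqueness of minimal realizations of nonlinear systems. {\em Math. Systems Theory}, 10:263--284, 1977.

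\bibitem{Sus79} H.J. Sussmann. Single-input observability of continuous-time systems. {\em Math. Systems Theory}, 12:371--393, 1979.

\bibitem{VH} R. Vizuete, J.M. Hendrickx. Nonlinear network identifiability: the static case. In {\em Proc. 62nd IEEE Conf. on Decision and Control}, Singapore, 2023.

\bibitem{WTC} H.J. van Waarde, P. Tesi, M.K. Camlibel. Identifiability of undirected dynamical networks: a graph-theoretic approach. arXiv:1803.05247, 2018.

\bibitem{Wat} W. Watkins. The Laplacian matrix of a graph: unimodular congruence. {\em Linear and Multilinear Algebra}, 28:35--43, 1990.

\bibitem{Whi32} H. Whitney. Congruent graphs and the connectivity of graphs. {\em Amer. J. Math.}, 54:150--168, 1932.

\bibitem{Whi33} H. Whitney. $2$-isomorphic graphs. {\em Amer. J. Math.}, 55:245--254, 1933.

\end{thebibliography}
\end{document}
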